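\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bP}{\mathbf P}
\newcommand{\bD}{\mathbf D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\tPi}{\widetilde\Pi}
\newcommand{\Ind}{\mathbf 1}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\avg}{avg}
\newcommand{\step}[2]{\smallskip\noindent\textit{Step #1: #2.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
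\newtheorem{assumption}[theorem]{Assumption}

\title[Foreshocks and aftershocks of a moderate carbon price step]{Foreshocks and aftershocks of a moderate carbon price step: a power law in the mean-field game of defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the shape of the default rate near a pre-announced step in the carbon price, in the multi-sector mean-field game of Grbac, Pavarana, Schmidt and Tankov. We consider closed, viable economies with smooth technologies and demand, power labor costs of exponent at most two, and smooth time-homogeneous cost diffusions. The carbon price is deterministic and piecewise Lipschitz.

Between steps, every sector has a continuous default rate. We call a step moderate if, in each sector, the firm at the default threshold was already losing money just before it. Every sufficiently small step is moderate. At a moderate step on date $t_0$, each default rate is asymptotic to $C_\pm|t-t_0|^{-\gamma}$, with the same exponent before and after. The exponent is a universal function of one number, the factor by which the step multiplies the loss of the threshold firm. It is given by a zero of a Hermite function, is less than $1/2$, and is positive exactly when the factor exceeds one. An arbitrarily small and fully anticipated step can therefore make the default rate unbounded.
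\end{abstract}

\maketitle

\section{Introduction}

Carbon taxes are often legislated as staircases, with the date and size of each increase published years in advance. For a lender or a supervisor it matters how the resulting defaults are distributed in time, since a given loss is harder to absorb when it arrives within a few weeks.

\citet{GPST} introduced a model in which this can be studied. Firms in $N$ sectors buy each other's goods, pay for their emissions, bear idiosyncratic labor costs and choose when to default. Goods prices clear the markets. The simulations in that paper suggest that anticipation spreads the exits over time. Its theory provides prices in $L^q$ and exit times whose laws are general measures. We ask two further questions. Does a default rate exist, and what does it look like near a step that every firm has seen coming?

We work under Assumptions \ref{a:tech}--\ref{a:dem} below. They describe a closed economy with a piecewise Lipschitz carbon price, and they allow any viable CES network and Cox--Ingersoll--Ross (CIR) labor costs. We first prove that, between steps, the default time of sector $i$ has a continuous density $g_i$ (Theorem \ref{t:reg}).

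Now let the carbon price jump at $t_0$. Consider the \emph{marginal firm} of sector $i$, which sits at the default threshold on that date, and let $\ell_i^-$ and $\ell_i^+$ be its rates of loss just before and just after the step. Suppose that $\ell_i^->0$ in every sector, which holds for all small steps (Theorem \ref{t:small}). Our main result, Theorem \ref{t:main}, states that
\[
g_i(t_0\pm s)\sim C_i^\pm\,s^{-\gamma_i}\quad(s\downarrow0),\qquad \gamma_i=\frac{1-\lambda(a_i)}2,\qquad \frac{\ell_i^+}{\ell_i^-}=\int_0^\infty z\,e^{a_iz-z^2/2}\,dz,
\]
where $\lambda(a)$ is the principal Dirichlet eigenvalue of $-\partial_z^2+z\partial_z$ on $(-a,\infty)$. If the step increases the marginal loss, the default rate blows up on both sides of $t_0$. If it reduces the loss, the rate drops to zero. The network, the demand system and the cost dynamics affect the exponent only through $\ell_i^+/\ell_i^-$. Both signs occur in a one-sector CES economy (Corollary \ref{c:ces}). We do not treat steps so large that some $\ell_i^-\le0$.

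The mechanism is as follows. Firms foresee the step, so the threshold does not jump. It moves instead like a multiple of $\sqrt{t_0-t}$, which is the speed of the idiosyncratic noise. This changes the order to which the density of firms vanishes at the threshold, from $1$ to $\lambda(a)$. The foreshocks build up the new profile and the aftershocks erode it. The main obstacle is that the profits which drive the thresholds depend on the defaults of all sectors, and are at first only measurable in time.

\subsection{Structure of the paper}
Section \ref{s:model} sets up the model. Section \ref{s:reg} proves that default rates exist, and Section \ref{s:law} proves the power law. Section \ref{s:small} treats small steps and CES economies, and Section \ref{s:concl} concludes. The technical lemmas are proved in the appendices.

\subsection{Related literature}
Mean-field games of optimal stopping were studied through obstacle problems by \citet{Bertucci}, and through linear programming by \citet{BDT} and \citet{DLT}. Their equilibria may be mixed. Recently, \citet{SXZ} used local $C^{1/2}$ regularity of the stopping boundaries in a mean-field testing game, where the interaction is mollified in time. Here the feedback is instantaneous. In models with mechanical default and positive feedback, the loss process can jump without any outside shock \citep{HLS}. By Theorem \ref{t:reg}, the feedback through market prices does not even make the default rate unbounded between steps.

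For a single agent, free boundary regularity under H\"older or Dini continuous data was studied by \citet{BDM} and \citet{LM}. \citet{DS} obtained Lipschitz boundaries for smooth data, and Lemma \ref{l:slide} is a finite-difference, scale-invariant relative of their argument. Square-root boundaries are familiar near the maturity of an option \citep{LV}. The self-similar solution used below is an integrated form of Neumann's solution of the Stefan problem.

First-passage times through curves of H\"older exponent above $1/2$ have densities \citep{TM,Lee}, and \citet{CCS} study regularity in the converse direction. The link between square-root boundaries and Ornstein--Uhlenbeck eigenvalues goes back to \citet{Breiman}; see also \citet{Uchiyama}. In these works the boundary or the law of the passage time is prescribed. In our setting both are equilibrium objects.

Power laws on both sides of an event are known in seismology as the Omori and inverse Omori laws. \citet{PWHS} observed them in market volatility around interest rate decisions. We know of no earlier derivation of such a law for optimal exit times at a jump of the running reward, even for a single agent.

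\section{The market model and its default thresholds}\label{s:model}

In this section we recall the model of \citet{GPST}, state our assumptions and collect the first properties of equilibria. Proofs are in Appendix \ref{app:A}. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when this holds in both directions. The constants $c,C>0$ may change from line to line.

\subsection{Firms and markets}
Given goods prices $\bP=(P_1,\dots,P_N)$ and a carbon price $P_E$, the \emph{margin} of sector $i$ is its best profit per unit of labor,
\[
\tPi_i(\bP,P_E)=\sup_{\mathbf q,E\ge0}\big\{P_iF_i(\mathbf q,E,1)-\bP\cdot\mathbf q-P_EE\big\}.
\]
Here $F_i(\mathbf q,E,L)$ is the output obtained from intermediate goods, emissions and labor. The margin is convex and homogeneous of degree one.

\begin{assumption}[Technology]\label{a:tech}
Each $F_i$ is nondecreasing, concave and homogeneous of degree one, with $0\le F_i\le c_iL$. The function $\tPi_i$ is $C^2$ on the part of $(0,\infty)^{N+1}$ where it is positive. The economy is viable: for some $\overline\bP\in(0,\infty)^N$ and some inputs, $\overline P_iF_i(\overline{\mathbf q}_i,\overline E_i,1)>\overline\bP\cdot\overline{\mathbf q}_i$ for all $i$. The baseline labor cost is $W_i(L)=L^{\eta_i}/\eta_i$, with $1<\eta_i\le2$.
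\end{assumption}

Choosing the sector that maximizes $P_i/\overline P_i$ gives
\begin{equation}\label{e:viab}
\max_i\tPi_i(\bP,P_E)\ge c|\bP|-CP_E .
\end{equation}
A firm with margin $p$ and idiosyncratic labor cost $x$ hires $L_i(p-x)$ and earns $W_i^*(p-x)$, where $L_i(z)=z_+^{1/(\eta_i-1)}$ and $W_i^*(z)=\int_0^zL_i$. The function $L_i$ is convex and locally Lipschitz. The firm produces if and only if $x<p$.

\begin{assumption}[Labor cost processes]\label{a:sde}
The cost $X^i$ solves $dX^i_t=\alpha_i(X^i_t)dt+\sigma_i(X^i_t)dB^i_t$ in $(0,\infty)$, with $\E[(X_0^i)^2]<\infty$. The coefficients are smooth, $\sigma_i>0$ and $|\alpha_i(x)|+\sigma_i(x)\le C(1+x)$. The origin is unattainable.
\end{assumption}

\begin{assumption}[Demand, debt and policy]\label{a:dem}
Each demand function $D_i(t,P)$ is positive and $C^1$ on $[0,T]\times(0,\infty)$, with $\partial_PD_i<0$, and $D_i\to\infty$ as $P\to0$, uniformly in $t$. The debt service $k_i$ is positive and Lipschitz on $[0,T]$. The carbon price $P_E$ is deterministic, right-continuous and bounded away from zero. It is Lipschitz on each interval between finitely many jumps, which we call \emph{steps}.
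\end{assumption}

The function $k_i$ stands for the coupon, net of the saving from postponing the liquidation cost. Positivity of $D_i$ means that the economy is closed.

\begin{example}[CES and CIR]
CES technologies with constant returns and substitution parameter $\rho_i>0$ have margins that are smooth where positive \citep[Proposition 2.8]{GPST}. CIR processes under Feller's condition satisfy Assumption \ref{a:sde}. The demand functions $d_iP^{-\epsilon_i}$, with $d_i,\epsilon_i>0$, are admissible.
\end{example}

For a price path $\bP$ and a discount rate $r$, put
\[
p_i(t)=\tPi_i(\bP(t),P_E(t)),\qquad f_i(t,x)=e^{-rt}\big\{W_i^*(p_i(t)-x)-k_i(t)\big\}.
\]
For default times $\tau_i$, the aggregate profit of the surviving firms is the convex $C^1$ function
\[
G_t(\bP,P_E)=\sum_i\E\big[W_i^*(\tPi_i(\bP,P_E)-X_t^i);\ \tau_i>t\big].
\]
By Hotelling's lemma, $\nabla_\bP G_t$ is net supply and $-\partial_{P_E}G_t$ is total emissions.

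\begin{definition}[Equilibrium]
An equilibrium consists of a measurable path $\bP$ in $(0,\infty)^N$ with $\int_0^TW_i^*(p_i)dt<\infty$ for all $i$, and of possibly randomized stopping times $\tau_i\le T$, such that
\begin{itemize}
\item[(i)] $\tau_i$ maximizes $\E\int_0^{\tau}f_i(t,X_t^i)\,dt$;
\item[(ii)] $\nabla_\bP G_t(\bP(t),P_E(t))=\bD(t,\bP(t))$ for a.e.\ $t$, where $\bD=(D_i(t,P_i))_i$.
\end{itemize}
\end{definition}

This is the probabilistic form of the linear programming equilibrium; see \citet{DLT} for the correspondence. Let $\Lambda_i(t)=\E[L_i(p_i(t)-X^i_t);\tau_i>t]$ be employment and $\cE(t)$ total emissions. Market clearing and Euler's identity give
\begin{gather}
D_i(t,P_i)\le c_iL_i(p_i)\,\Pp(\tau_i>t),\qquad p_i\le c_iP_i,\label{e:out}\\
\sum_i\Lambda_ip_i+P_E\,\cE=\bP\cdot\bD.\label{e:acc}
\end{gather}

\begin{lemma}\label{l:bounds}
An equilibrium exists. In every equilibrium $P_i\ge c$ and $\int_0^T(|\bP|^2+\cE)dt\le C$, with constants that depend on $P_E$ only through its upper and lower bounds. For $T'<T$ we have $\Pp(\tau_i>T')>0$, and $|\bP|\le C$ and $p_i\ge c$ a.e.\ on $[0,T']$. These last constants depend in addition only on a lower bound for the survival probabilities.
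\end{lemma}

Prices move by an amount comparable to the employment lost through defaults,
\[
J(s,t)=\sum_i\E\big[L_i(p_i(s)-X_s^i);\ s<\tau_i\le t\big].
\]

\begin{lemma}\label{l:price}
The path $\bP$ has a c\`adl\`ag version on $[0,T)$ that clears the markets at every date. Let $s<t$ lie in a compact subset of $(0,T)$, and let $e=\sqrt{t-s}+\osc_{[s,t]}P_E$ be small. Then
\begin{align}
|\bP(t)-\bP(s)|+e&\asymp J(s,t)+e,\label{e:J}\\
\osc_{[s,t]}\bP&\lesssim|\bP(t)-\bP(s)|+e,\label{e:osc}\\
|\bP(t)-\bP(s)|&\lesssim\sum_i\Pp(s<\tau_i\le t)+(t-s)+|P_E(t)-P_E(s)|.\label{e:lip}
\end{align}
\end{lemma}

We use this version from now on.

\subsection{Thresholds and marginal losses}
Let $v_i(t,x)=\sup_{t\le\tau\le T}\E_{t,x}\int_t^\tau f_i(u,X^i_u)du$ be the value of the option to continue.

\begin{lemma}\label{l:thr}
The function $v_i$ is bounded and continuous. For $t<T$, the zero set of $v_i(t,\cdot)$ is a half-line $[b_i(t),\infty)$, and $f_i(t,b_i(t))\le0$. The threshold $b_i$ is lower semicontinuous and locally bounded away from $0$ and $\infty$ on $[0,T)$. For each $t<T$, almost surely,
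\begin{equation}\label{e:thr}
X^i_{\tau_i}\ge b_i(\tau_i)\ \text{ on }\{\tau_i<T\},\qquad X^i_t\le b_i(t)\ \text{ on }\{\tau_i>t\}.
\end{equation}
\end{lemma}

\begin{definition}[Marginal losses]
The marginal losses of sector $i$ at $t\in(0,T)$ are
\[
\ell_i^\pm(t)=-f_i(t\pm,b_i(t)).
\]
The date $t$ is \emph{regular} if $\ell_i^-(t)>0$ for all $i$. A step at a regular date is called \emph{moderate}.
\end{definition}

Both losses are evaluated at the same cost $b_i(t)$. By Lemma \ref{l:thr}, $\ell_i^+\ge0$.

\section{Existence of default rates}\label{s:reg}

In this section we show that thresholds are H\"older continuous with an exponent above $1/2$ between steps. We begin with estimates for one firm, proved in Appendix \ref{app:B}, and then use market clearing.

\subsection{Estimates for the generic firm}
Fix a sector and drop its index. The process $Y=-\int_1^Xdx/\sigma(x)$ solves $dY=\mu(Y)dt+dB$ for a Brownian motion $B$ and a smooth drift $\mu$. We keep the letters $f$ and $v$ in the new coordinate, in which both are nondecreasing, and write $\beta(t)$ for the threshold. Thus $v(t,y)>0$ if and only if $y>\beta(t)$, and $\beta$ is upper semicontinuous.

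Dates range over a compact subset of $(0,T)$, and starting points over a compact subset of the state space. There $f$ is bounded, and Lipschitz in $y$. We use four standard facts.

\begin{itemize}
\item[(F1)] For $d\le d_0$, $\Pp_y(\sup_{s\le h}|Y_s-y|\ge d)\lesssim e^{-cd^2/h}$. Since $f$ and $v$ are bounded, displacements may be truncated at $d_0$ when we estimate them. The density of $Y_t$ is locally bounded. By the strong Markov property, $Y$ therefore comes within $\sqrt h$ of a given level during $[t,t+h]$ with probability $O(\sqrt h)$.

\item[(F2)] By dynamic programming, $|v(t,y)-\E_yv(t+h,Y_h)|\le\E_y\int_0^h|f(t+s,Y_s)|ds$. Hence $v_t+\frac12v_{yy}+\mu v_y$ is bounded, and it equals $-f$ on $\{v>0\}$. By the interior $W^{1,2}_q$ estimates \citep[Chapter VII]{Lieberman}, $v_y$ is continuous. If $v\lesssim\rho^2$ on a box of size $\rho^2\times\rho$, with $\rho\le1$, then on smaller boxes
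\begin{equation}\label{e:time}
v\lesssim\rho^2,\qquad|v(t',y)-v(t'',y)|\lesssim\rho^2\big(|t'-t''|/\rho^2\big)^{3/4}.
\end{equation}

\item[(F3)] Let $M'=\mu$. If $m$ solves the Fokker--Planck equation of $Y$, then $n=e^{-M}m$ solves
\begin{equation}\label{e:gauge}
n_t=\tfrac12n_{yy}-\tfrac12(\mu'+\mu^2)\,n .
\end{equation}
Likewise, on paths that stay in a compact interval, the Girsanov density of $Y$ with respect to Brownian motion is bounded above and below.

\item[(F4)] Let $U$ be continuous on $\{t_1\le t\le t_2,\ \psi(t)\le y\le y_1\}$ and vanish on the graph of $\psi$, where $\psi$ is $\theta$-H\"older with $\theta>1/2$. If $U_t-\frac12U_{yy}$ is bounded, then $U_y$ is H\"older continuous up to the graph, away from $t=t_1$ and $y=y_1$. Its norm is controlled by $\sup|U|$, $\sup|U_t-\frac12U_{yy}|$ and the H\"older norm of $\psi$ \citep[Chapter IV]{Lieberman}.
\end{itemize}

The first lemma gives the growth of $v$ near the threshold. We need the dependence on $\kappa$, which may be very small.

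\begin{lemma}\label{l:growth}
Let $\kappa\ge0$, $A\ge1$ and $s_0>0$.
\begin{itemize}
\item[(i)] Suppose that, for $0\le s\le s_0$ and all $y$,
\begin{equation}\label{e:f}
|f(t+s,\beta(t)+y)|\le\kappa+A\big(\sqrt{|s|}+|y|\big).
\end{equation}
Then $v(t,\beta(t)+y)\le C(\kappa+Ay)y^2$ for $y\ge0$, with $C$ independent of $\kappa$ and $A$.
\item[(ii)] Let $d$ be small and $f\le-\kappa$ on $Q=[t,t+d^2)\times[y-d,y+d]$. If $v(t,y)>0$, then $\sup_Qv\ge\kappa d^2/4$.
\end{itemize}
\end{lemma}

The next two lemmas say that a threshold at which firms lose money cannot advance faster than the noise, and that few firms are close to such a threshold.

\begin{lemma}\label{l:one}
Suppose that \eqref{e:f} holds for $|s|\le s_0$. There are $K,h_0>0$, depending only on $A$ and $s_0$, with the following property. If $h\le h_0$ and $f\le-(\kappa+\sqrt h)/A$ on $[t-h,t)\times\{y\le\beta(t)-A\sqrt h\}$, then
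\begin{equation}\label{e:one}
\beta(t-h)\ge\beta(t)-K\sqrt h .
\end{equation}
In particular, \eqref{e:one} holds for small $h$ if $f\le-c$ on $[t-h,t)\times\{y\le\beta(t)\}$.
\end{lemma}

\begin{lemma}\label{l:mass}
Suppose that \eqref{e:one} holds at $t$ for all $h\le h_0$. There is $\theta\in(\frac12,\frac34]$ such that, for small $h,d\ge0$ with $\beta\le\beta(t)+d$ on $[t,t+h]$,
\[
\Pp(t\le\tau\le t+h)\lesssim h^\theta+d^{2\theta}.
\]
The exponent and the constant depend only on $K$ and $h_0$.
\end{lemma}

Finally, the threshold inherits the regularity of the margin, at every scale.

\begin{lemma}\label{l:slide}
Let $\theta\in(\frac12,\frac34]$, $\rho\le1$ and $I=[t,t+2\rho^2]$. Let $y_1<y_2<y_3$ satisfy $y_3-y_2\asymp y_3-y_1\asymp\rho$. Suppose that $p$ is $\theta$-H\"older on $I$, that $y_1<\beta<y_2$ on $I$, that $v_y\gtrsim\rho$ on $I\times[y_2,y_3]$, and that \eqref{e:time} holds on $I\times[y_1,y_3]$. Then
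\[
|\beta(t')-\beta(t'')|\lesssim\rho\big(|t'-t''|/\rho^2\big)^\theta,\qquad t',t''\in[t,t+\rho^2].
\]
\end{lemma}

\subsection{Regularity of the equilibrium}
The next estimate is where optimal default and downward-sloping demand work together. Its application needs the exponent $1/2$ exactly, with no logarithmic loss.

\begin{proposition}\label{p:sqrt}
If $P_E$ is continuous at $t_0\in(0,T)$, then $|\bP(t)-\bP(t_0)|\lesssim|t-t_0|^{1/2}$ near $t_0$.
\end{proposition}

\begin{proof}
Fix a small $\delta_0$ such that $P_E$ is Lipschitz on $[t_0-\delta_0,t_0+\delta_0]$. Put
\[
\omega(\delta)=\sqrt\delta+\osc_{[t_0-\delta,t_0+\delta]}\bP,\qquad A=A(\delta)=\sup_{\delta\le\delta'\le\delta_0}\omega(\delta')/\sqrt{\delta'}\in[1,\infty).
\]
We show that $\omega(\delta)^2\lesssim A\delta$ for $\delta\le\delta_0/4$. Since $A$ is nonincreasing in $\delta$, this gives $A^2\lesssim A$, so $A$ is bounded.

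Let $I=[s,s']=[t_0-2\delta,t_0+2\delta]$, let $\avg$ denote the mean over $I$, and set $V=\avg_{u,u'}|\bP(u)-\bP(u')|^2$. Applying \eqref{e:osc} with $u$ and $u'$ in the first and last quarters of $I$ gives $\omega(\delta)^2\lesssim V+\delta$. It remains to prove $V\lesssim A\delta$.

\step{1}{Market clearing}
By convexity of $G_u$,
\[
G_u(\bP(u'),P_E(u'))-G_u(\bP(u),P_E(u))\ge\bD(s,\bP(u))\cdot(\bP(u')-\bP(u))-C\delta .
\]
Average over $u,u'$. After symmetrization, the right side is at least $cV-C\delta$. On the left, replace $X_u$ by $X_s$. The margins oscillate by $O(A\sqrt\delta)$ on $I$ and $\E|X_u-X_s|\lesssim\sqrt\delta$, so this costs $O(A\delta)$. Hence
\[
V\lesssim\sum_i(\E\,\Xi_i)_++A\delta,\qquad \Xi=\avg_u\big\{\Ind_{\tau>u}\,(\bar f-f(u,Y_s))\big\},\qquad\bar f=\avg_uf(u,Y_s).
\]
We fix a sector and prove $\E\,\Xi\le CA\delta$. Note that $\Xi=0$ unless $s<\tau\le s'$, and that
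\begin{equation}\label{e:xi}
|\Xi|\lesssim A\sqrt\delta\,\avg_u\Ind_{\tau>u}.
\end{equation}

\step{2}{Firms above the highest threshold}
Choose $u_*\in I$ with $\beta_*:=\beta(u_*)\ge\sup_I\beta-\sqrt\delta$. A firm with $Y_s\ge\beta_*$ that defaults during $I$ comes within $\sqrt\delta$ of $\beta_*$. By (F1) and \eqref{e:xi}, $\E[|\Xi|;Y_s\ge\beta_*]\lesssim A\delta$.

\step{3}{The remaining firms}
Condition on $\cF_s$, on the event $\mathcal D=\{\tau>s,\ Y_s<\beta_*\}$, and write $\E_s$ for the conditional expectation. Define
\begin{gather*}
q=\E_s\avg_u\Ind_{\tau>u},\qquad e=\E_s\sup_{u\in I}|f(u,Y_u)-f(u,Y_s)|,\\
\mathcal R=\E_s[v(s',Y_{s'});\tau>s']/|I|,\qquad \psi=\Pp(Y_{u_*}\ge\beta_*\mid\cF_s)^{1/2}.
\end{gather*}
The time $\tau$ is at least as good as stopping at $s$ or at $s'$. Therefore
\[
\E_s\avg_u\{\Ind_{\tau>u}f(u,Y_u)\}+\mathcal R\ge\bar f_+-e .
\]
Since $q\bar f-\bar f_+\le-q\bar f_-$, it follows that
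\begin{equation}\label{e:xi2}
\E_s\Xi\le-q\bar f_-+2e+\mathcal R .
\end{equation}

Let $\ell=\ell^+(u_*)\ge0$. By the definition of $A$, condition \eqref{e:f} holds at $u_*$ with constants $\ell+CA\sqrt\delta$ and $CA$. Survival beyond $s'$ requires $Y_{u_*}\ge\beta_*$. Lemma \ref{l:growth}(i), (F2) and the Cauchy--Schwarz inequality then give $\mathcal R\lesssim(\ell+A\sqrt\delta)\psi$. Since $Y_s<\beta_*$, we also have $\bar f\le-\ell+CA\sqrt\delta$. Thus
\[
\mathcal R\le C_1(\bar f_-+A\sqrt\delta)\psi .
\]
Use \eqref{e:xi2} if $q\ge C_1\psi$, and \eqref{e:xi} otherwise. In both cases
\[
\E_s\Xi\le2e+CA\sqrt\delta\,\psi .
\]
By (F1), $\E[\psi;\mathcal D]\lesssim\sqrt\delta$. Since $(W^*)'=L$ is locally Lipschitz, $e\lesssim\sqrt\delta\,L(p(s)-X_s)+A\delta$. Finally, a firm in $\mathcal D$ defaults by $s'$ unless $Y_{u_*}\ge\beta_*$, so \eqref{e:J} gives
\[
\E[L(p(s)-X_s);\mathcal D]\le J(s,s')+C\,\E[\psi^2;\mathcal D]\lesssim A\sqrt\delta .
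\]
Hence $\E[\Xi;\mathcal D]\le CA\delta$.
\end{proof}

\begin{theorem}\label{t:reg}
Let Assumptions \ref{a:tech}--\ref{a:dem} hold, and consider any equilibrium.
\begin{itemize}
\item[(i)] Every date in $(0,T)$ at which $P_E$ is continuous is regular. Near such a date, each $b_i$ is H\"older continuous with an exponent above $1/2$, and each $\tau_i$ has a continuous density $g_i$.
\item[(ii)] At a regular date $t_0$, $\Pp(\tau_i=t_0)=0$ and $\ell_i^+(t_0)>0$ for all $i$. For some $\theta>1/2$ and $\eta>0$, the margins are $\theta$-H\"older on $[t_0-\eta,t_0)$ and on $[t_0,t_0+\eta]$, and the thresholds are $\theta$-H\"older on $[t_0,t_0+\eta]$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $t_0$ be a regular date or a continuity point of $P_E$.

\step{1}{The bound \eqref{e:one} holds at $t_0$ in every sector}
If $\ell^->0$, this is the last sentence of Lemma \ref{l:one}. Otherwise $P_E$ is continuous at $t_0$, and Proposition \ref{p:sqrt} gives $\ell^-=\ell^+=0$ and \eqref{e:f} with $\kappa=0$. A firm that breaks even is producing, so $f(t_0,\cdot)$ is smooth with positive slope at $\beta(t_0)$. Hence Lemma \ref{l:one} applies for large $A$. In either case, Lemma \ref{l:mass} shows that $\Pp(\tau=t_0)=0$.

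\step{2}{Positivity of $\ell^+$}
Let $\omega_+(h)=\osc_{[t_0,t_0+h]}\bP$, which tends to $0$ with $h$. In every sector,
\[
\beta(u)\le\beta(t_0)+C\big(\sqrt h+\omega_+(h)\big),\qquad t_0\le u\le t_0+h.
\]
If $\ell^+>0$, this follows from upper semicontinuity and Lemma \ref{l:one} on $[t_0,u)$. If $\ell^+=0$, it follows from $f(u,\beta(u))\le0$ and the positive slope of $f(t_0,\cdot)$. Lemma \ref{l:mass} and \eqref{e:lip} now give $\omega_+\lesssim h^\theta+\omega_+^{2\theta}$. As $2\theta>1$, we get $\omega_+(h)\lesssim h^\theta$.

Suppose that $\ell^+=0$ in some sector. Then $f(t_0+s,\beta(t_0)+y)=c_1y+O(y^2+s^\theta)$ for $s\ge0$, with $c_1>0$. Let the marginal firm wait for a time $h$, and for a further time $h$ if it is then above $\beta(t_0)$. It earns $c_1h^{3/2}\,\E[(B_1)_+]+o(h^{3/2})>0$, which contradicts $v(t_0,\beta(t_0))=0$. So $\ell_i^+>0$ for all $i$. In particular, continuity points of $P_E$ are regular.

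\step{3}{H\"older continuity}
All the $\ell_i^\pm$ are positive and $\beta$ is upper semicontinuous. By Lemma \ref{l:one}, \eqref{e:one} holds uniformly for $t$ near $t_0$. Lemma \ref{l:mass} with $d=K\sqrt h$ shows that the distribution functions of the $\tau_i$ are $\theta$-H\"older near $t_0$. By \eqref{e:lip}, so are the margins on each side of $t_0$.

Take $y_1$ strictly below and $y_2<y_3$ strictly above the local bounds of $\beta$. The function $u=v_y\ge0$ satisfies
\begin{equation}\label{e:u}
u_t+\tfrac12u_{yy}+\mu u_y+\mu'u=-f_y\le0\quad\text{on }\{v>0\},
\end{equation}
and $f_y>0$ where the firm produces. By the strong maximum principle, $u\ge c$ for $y\in[y_2,y_3]$ and $t$ near $t_0$. Lemma \ref{l:slide} with a fixed $\rho$ shows that $\beta$ is $\theta$-H\"older to the right of $t_0$. If $P_E$ is continuous at $t_0$, the same holds on a full neighborhood.

\step{4}{The density}
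Consider an interval on which $\beta$ is $\theta$-H\"older. By the law of the iterated logarithm, $Y$ goes strictly below $\beta$ immediately after touching it. By \eqref{e:thr}, firms therefore default at the hitting time. The density $m(t,\cdot)$ of $Y_t$ on $\{\tau>t\}$ is that of a killed diffusion. It is positive above the threshold and vanishes continuously on it. By (F3) and (F4), $m_y$ is continuous up to the threshold.

Choose $y_h=\beta(t)+Ch^\theta$ strictly above $\beta$ on $[t,t+h]$. The mass below $y_h$ is $O(h^{2\theta})=o(h)$ throughout this interval. The mass above $y_h$ decreases by $\int_t^{t+h}(\frac12m_y-\mu m)(s,y_h)\,ds$. Dividing by $h$, we obtain the continuous density
\begin{equation}\label{e:flux}
g(t)=\tfrac12m_y(t,\beta(t)).
\end{equation}
\end{proof}

\begin{remark}[Steps that are not moderate]\label{r:atom}
Suppose that $\ell_i^-(t_0)<0$. Since $\ell_i^+(t)\ge0$, we have $b_i(t)\ge b_i(t_0)+c$ just before $t_0$. A positive mass of firms then reaches $t_0$ with a cost above $b_i(t_0)$, so $\tau_i$ has an atom at $t_0$. Apart from the borderline case $\min_i\ell_i^-=0$, the moderate steps are thus exactly those at which no sector loses a positive mass at once.
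\end{remark}

\section{The power law at a moderate step}\label{s:law}

In this section we define the exponent and prove the main theorem.

\subsection{The exponent}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $R>0$, define $a=a(R)\in\R$ by
\begin{equation}\label{e:a}
R=1+\frac{a\Phi(a)}{\varphi(a)}=\int_0^\infty z\,e^{az-z^2/2}\,dz .
\end{equation}
The integral increases from $0$ to $\infty$ with $a$, so $a$ is well defined and $a(1)=0$.

The Hermite function $H_\nu$ is the solution of $H''-zH'+\nu H=0$ with $H_\nu(z)\sim z^\nu$ as $z\to+\infty$. The operator $-\partial_z^2+z\partial_z$ on $L^2((-a,\infty),\varphi)$, with a Dirichlet condition, has discrete spectrum. Let $\lambda=\lambda(a)>0$ be its lowest eigenvalue. The eigenfunction is $H_\lambda$, so $\lambda$ is the index for which the largest zero of $H_\lambda$ is $-a$. We set
\[
\gamma(R)=\frac{1-\lambda(a(R))}2 .
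\]
The function $\lambda$ is smooth and decreases strictly from $\infty$ to $0$, and $\lambda(0)=1$ because $H_1(z)=z$. Hence $\gamma$ is an increasing bijection from $(0,\infty)$ onto $(-\infty,\frac12)$, with $\gamma(1)=0$. Hadamard's formula gives $\lambda'(0)=-\varphi(0)/\int_0^\infty z^2\varphi=-\sqrt{2/\pi}$, and \eqref{e:a} gives $a'(1)=\sqrt{2/\pi}$. Therefore
\begin{equation}\label{e:slope}
\gamma(R)=\frac{R-1}{\pi}+O\big((R-1)^2\big).
\end{equation}

\begin{example}
For $a=-1$ we have $R\approx0.344$ and $H_2(z)=z^2-1$, so $\gamma=-1/2$. For $a=1/2$ the marginal loss almost doubles, $R\approx1.98$, and numerically $\gamma\approx0.18$.
\end{example}

For $t<0$ we use the solutions of the heat equation $U_t=\frac12U_{yy}$ given by
\begin{equation}\label{e:U}
U_\nu(t,y)=|t|^{\nu/2}H_\nu\big(y/\sqrt{|t|}\big).
\end{equation}
They extend continuously to $t=0$, $y>0$, by $U_\nu(0,y)=y^\nu$.

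\subsection{Foreshocks and aftershocks}

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:tech}--\ref{a:dem} hold, and consider an equilibrium in which the step at $t_0\in(0,T)$ is moderate. Fix a sector $i$, and put $R=\ell_i^+(t_0)/\ell_i^-(t_0)$, $a=a(R)$ and $\lambda=\lambda(a)$. Then, as $s\downarrow0$,
\[
b_i(t_0-s)=b_i(t_0)+a\,\sigma_i(b_i(t_0))\sqrt s+o(\sqrt s),\qquad b_i(t_0+s)=b_i(t_0)+o(\sqrt s).
\]
There are constants $C^\pm\in(0,\infty)$ such that
\[
g_i(t_0-s)\sim C^-s^{-\gamma(R)},\qquad g_i(t_0+s)\sim C^+s^{-\gamma(R)},
\]
and their ratio also depends only on $R$:
\[
\frac{C^+}{C^-}=\frac{2^{(\lambda+1)/2}\,\Gamma(1+\lambda/2)}{\sqrt\pi\,H_\lambda'(-a)}.
\]
\end{theorem}

\begin{proof}
Shift the coordinates so that $t_0=0$ and $\beta(0)=0$, and take $M(0)=0$ in (F3).

\step{1}{The value on the date of the step}
By Theorem \ref{t:reg}, $\beta$ is $\theta$-H\"older on $[0,\eta]$, and we may take $\theta\le3/4$. By \eqref{e:u}, (F4) applies to $e^Mv_y$ in reversed time. So $v_{yy}$ is H\"older continuous up to the threshold for small $t\ge0$. For some $\zeta\in(0,1)$,
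\[
v(t,y)=\tfrac12v_{yy}(0,0+)\,(y-\beta(t))_+^2+O\big((\sqrt t+|y|)^{2+\zeta}\big),\qquad t\ge0 .
\]
In particular $v(h,\sqrt h)-v(0,\sqrt h)=o(h)$. On the segment joining these two points, the equation for $v$ gives $v_t=\ell^+-\frac12v_{yy}(0,0+)+o(1)$. Hence
\begin{equation}\label{e:v0}
v(0,y)=\ell^+y_+^2+O(|y|^{2+\zeta}).
\end{equation}

\step{2}{The threshold before the step}
Let $\Psi\in C^1(\R)$ vanish on $(-\infty,-a]$ and satisfy
\[
\Psi''(z)=2+2(R-1)\frac{\Phi(z)-\Phi(-a)}{\Phi(a)},\qquad z>-a .
\]
On $(-a,\infty)$, the function $\frac12\Psi''+\frac12z\Psi'-\Psi-1$ has zero second derivative. It vanishes at $-a$, and its slope there is $(R-1)\varphi(a)/\Phi(a)-a=0$. So it vanishes identically. Thus $S(t,y)=|t|\Psi(y/\sqrt{|t|})$ satisfies, for $t<0$,
\[
S_t+\tfrac12S_{yy}=\Ind_{S>0},\qquad S(0,y)=Ry_+^2,\qquad S\asymp(y+a\sqrt{|t|})_+^2,\qquad S_y\asymp(y+a\sqrt{|t|})_+ .
\]

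Start $Y$ at $(t,y)$, where $t<0$ and $\rho=\sqrt{|t|}+|y|$ is small. Let $\varsigma$ be the minimum of $0$ and the exit time from a fixed interval around the origin. In It\^o's formula for $S$, the drift term $\mu S_y$ contributes $O(\rho^3)$. So
\[
S(t,y)=\sup_{\vartheta\le\varsigma}\E\big[-(\vartheta-t)+S(\varsigma,Y_\varsigma)\Ind_{\vartheta=\varsigma}\big]+O(\rho^3).
\]
The function $v$ satisfies the same identity with running reward $f$ and no error. For $t<0$, Theorem \ref{t:reg} gives $f=-\ell^-+O(\sqrt{|t|}+|y|)$. Together with \eqref{e:v0} and (F1), this yields
\begin{equation}\label{e:vS}
v(t,y)=\ell^-S(t,y)+O(\rho^{2+\zeta}).
\end{equation}

Let $d=K|t|^{1/2+\zeta/4}$ with $K$ large. By \eqref{e:vS}, $v(t,-a\sqrt{|t|}+d)>0$. For $y=-a\sqrt{|t|}-2d$ and small $|t|$, the function $S$ vanishes on $[t,t+d^2]\times[y-d,y+d]$. So $v\lesssim d^2/K^2$ there, and Lemma \ref{l:growth}(ii) gives $v(t,y)=0$. Therefore
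\begin{equation}\label{e:beta}
\beta(t)=-a\sqrt{|t|}+O(|t|^{1/2+\zeta/4}),\qquad t<0 .
\end{equation}
This and Theorem \ref{t:reg}(ii) prove the statements about $b_i$.

By \eqref{e:vS} and the interior estimates in (F2), $\rho^{-2}v(\rho^2t,\rho y)$ converges to $\ell^-S$ as $\rho\to0$, together with its $y$-derivative, locally uniformly in $\{t<0\}$. So Lemma \ref{l:slide} applies on $[-s,-s/2]$, with levels proportional to $\sqrt s$ and constants independent of $s$. Consequently the curves $\beta_\rho(t)=\beta(\rho^2t)/\rho$ are bounded in $C^\theta$ on compact subsets of $\R\setminus\{0\}$. They converge locally uniformly to $\beta_0$, where $\beta_0(t)=-a\sqrt{|t|}$ for $t<0$ and $\beta_0(t)=0$ for $t\ge0$.

\step{3}{Two-sided bounds for the density of firms}
Let $n=e^{-M}m$, extended by zero below the threshold, and let $n_\rho(t,y)=\rho^{-\lambda}n(\rho^2t,\rho y)$. The function $n$ is positive and solves \eqref{e:gauge} above the threshold, including at $t=0$. For $t\ge-1$, the function $e^{-C\rho^2(t+1)}n_\rho$ is therefore a subsolution of the heat equation above $\beta_\rho$, and $e^{C\rho^2(t+1)}n_\rho$ is a supersolution.

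The Wronskian identity
\[
-\varphi(a)H_\lambda'(-a)H_\nu(-a)=(\nu-\lambda)\int_{-a}^\infty H_\lambda H_\nu\,\varphi
\]
allows us to fix $\nu\in(\lambda,\lambda+\zeta/2)$ with $H_\nu(-a)<0$. Consider
\[
Q_\rho=\{-1\le t<0,\ \beta_\rho(t)\le y\le|a|+1\},\qquad V^\pm_\varepsilon=U_\lambda\mp\varepsilon U_\nu .
\]
On the graph of $\beta_\rho$, \eqref{e:beta} gives $|U_\lambda|\lesssim\rho^{\zeta/2}|t|^{\lambda/2+\zeta/4}$ and $U_\nu\le-c|t|^{\nu/2}$. Hence, for each $\varepsilon>0$ and all small $\rho$,
\begin{equation}\label{e:bar}
V_\varepsilon^-<0<V_\varepsilon^+\quad\text{on the graph of }\beta_\rho\text{ over }[-1,0).
\end{equation}
Let $\Sigma_\rho$ be the rest of the parabolic boundary of $Q_\rho$, where $t=-1$ or $y=|a|+1$. If $\varepsilon$ is small, then $V^+_\varepsilon\ge c_\varepsilon>0$ on $\Sigma_\rho$ for all small $\rho$. Fix such $\varepsilon$ and $\rho=\rho_0$. The part of $\Sigma_{\rho_0}$ where $V_\varepsilon^-\ge0$ stays away from the threshold, so $n_{\rho_0}\ge c$ there. The maximum principle gives
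\begin{equation}\label{e:two}
cV_\varepsilon^-\le n_{\rho_0}\le CV_\varepsilon^+\quad\text{in }Q_{\rho_0}.
\end{equation}
Thus $n\lesssim(\sqrt{|t|}+|y|)^\lambda$ near the origin for $t\le0$. Comparison with $Ce^{Ct}\E(y+B_t)_+^\lambda$ extends this bound to $t>0$.

\step{4}{The blow-up limit}
By this bound, interior estimates and (F4), every sequence $\rho\to0$ has a subsequence along which $n_\rho$ converges locally uniformly to some $n_0$. Along it,
\begin{equation}\label{e:conv}
\partial_yn_\rho(t,\beta_\rho(t))\to\partial_yn_0(t,\beta_0(t)),\qquad t\ne0 .
\end{equation}
The limit solves the heat equation above $\beta_0$ and vanishes on $\beta_0$. Since $\nu>\lambda$, \eqref{e:two} gives $cU_\lambda\le n_0\le CU_\lambda$ for $t<0$ and $y>\beta_0(t)$.

The function $q(u,z)=n_0(-e^{-u},e^{-u/2}z)$ solves $2q_u=q_{zz}-zq_z$ on $\R\times(-a,\infty)$, and $0\le q\le Ce^{-\lambda u/2}H_\lambda$. It therefore evolves by the killed Ornstein--Uhlenbeck semigroup. Let $\lambda_2>\lambda$ be the second eigenvalue. For every $u'<u$, the component of $q(u,\cdot)$ orthogonal to $H_\lambda$ has norm at most $Ce^{-\lambda_2(u-u')/2}e^{-\lambda u'/2}$. Letting $u'\to-\infty$, we find that $n_0=c_0U_\lambda$ above $\beta_0$ for $t<0$, with $0<c_0<\infty$.

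The constant $c_0$ does not depend on the subsequence. Indeed, let $c'>c_0$. If $\varepsilon$ is small and $\rho$ is far enough along the subsequence, then $n_\rho\le c'V^+_\varepsilon$ on $\Sigma_\rho$. By \eqref{e:bar} and the maximum principle, $n_\rho\le c'e^{C\rho^2}V^+_\varepsilon$ in $Q_\rho$. Rescaling this inequality shows that every other limit has a constant at most $c'e^{C\rho^2}$. Let $\rho\to0$ and $c'\downarrow c_0$. By symmetry, all the constants coincide.

\step{5}{The default rate}
For $t>0$, $n_0$ is the solution of polynomial growth of the heat equation on $y>0$, with zero boundary value and initial value $c_0y^\lambda$. By reflection,
\[
C^+:=\tfrac12\partial_yn_0(1,0)=c_0\int_0^\infty y^{\lambda+1}\varphi(y)\,dy=c_0\frac{2^{\lambda/2}\Gamma(1+\lambda/2)}{\sqrt{2\pi}} .
\]
Also $C^-:=\frac12\partial_yn_0(-1,-a)=\frac12c_0H_\lambda'(-a)>0$. By \eqref{e:flux} and \eqref{e:conv}, $\rho^{1-\lambda}g(\pm\rho^2)\to C^\pm$ as $\rho\to0$. Taking $s=\rho^2$ completes the proof.
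\end{proof}

\begin{remark}[Economic interpretation]
The survival probability is positive and continuous at $t_0$, so the hazard rate obeys the same law. The mass that defaults within a time $s$ of the step is of order $s^{1-\gamma}$, and the share of it that defaults before the step tends to $C^-/(C^-+C^+)$. Since $\gamma$ is injective, the local shape of the hazard curve identifies the ratio $\ell_i^+/\ell_i^-$.
\end{remark}

\section{Small steps and the value chain}\label{s:small}

In this section we show that small steps are moderate, and we relate the sign of the exponent to the data of the economy. Write $p_i^\pm=p_i(t_0\pm)$, $b_i=b_i(t_0)$ and $\gamma_i=\gamma(\ell_i^+/\ell_i^-)$.

At a moderate step the population is the same on both sides. The change in margins is therefore the static pass-through of the carbon price along the value chain. If the marginal firm produces on at least one side of the step, $\gamma_i$ has the sign of $p_i^--p_i^+$. If it is idle on both sides, $\gamma_i=0$.

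\begin{theorem}\label{t:small}
Let Assumptions \ref{a:tech}--\ref{a:dem} hold, and let $P_E$ be continuous at $t_0\in(0,T)$. There is $\varepsilon_0>0$ such that, for $0<|\varepsilon|\le\varepsilon_0$, the step at $t_0$ is moderate in every equilibrium for the carbon price $P_E+\varepsilon\Ind_{[t_0,T]}$. In that equilibrium $p_i^+-p_i^-=O(\varepsilon)$ and
\[
\gamma_i=\frac1\pi\,\frac{L_i(p_i^--b_i)\,(p_i^--p_i^+)}{k_i(t_0)-W_i^*(p_i^--b_i)}+O(\varepsilon^2).
\]
As $\varepsilon\to0$, $p_i^\pm$ converges to the unperturbed margin. If the unperturbed prices are bounded on $[0,T)$, then $b_i$ also converges to the unperturbed threshold.
\end{theorem}

\begin{proof}
Mark the perturbed equilibrium by a superscript $\varepsilon$. It suffices to argue along a subsequence of any sequence $\varepsilon\to0$.

\step{1}{Convergence of prices}
We use the monotonicity argument of \citet{LL}. By convexity,
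\[
G_t(\bP^\varepsilon,P_E^\varepsilon)-G_t(\bP,P_E)\ge\bD(t,\bP)\cdot(\bP^\varepsilon-\bP)-|\varepsilon|\cE,
\]
and the same holds with the two equilibria exchanged. Add the inequalities and integrate against $e^{-rt}dt$. The left side is nonpositive, because each family of default times is optimal at its own prices. By Lemma \ref{l:bounds},
\[
\int_0^Te^{-rt}\big(\bD(t,\bP)-\bD(t,\bP^\varepsilon)\big)\cdot(\bP^\varepsilon-\bP)\,dt\lesssim|\varepsilon| .
\]
So $\bP^\varepsilon\to\bP$ a.e.\ along a subsequence. Apply \eqref{e:out} at a date of convergence after any given $T'<T$. It bounds $\Pp(\tau_i^\varepsilon>T')$ from below, so the constants in Lemmas \ref{l:bounds} and \ref{l:price} are uniform in $\varepsilon$.

Next apply \eqref{e:osc} to $\bP^\varepsilon$ between two dates of convergence on either side of $t_0$. Since $\bP$ is continuous at $t_0$, we get $\bP^\varepsilon(t)\to\bP(t_0)$ as $(t,\varepsilon)\to(t_0,0)$.

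\step{2}{The marginal losses}
For $x<b_i(t_0)$, Fatou's lemma gives $\liminf v_i^\varepsilon(t_0,x)\ge v_i(t_0,x)>0$. Hence $\liminf b_i^\varepsilon(t_0)\ge b_i(t_0)$. It follows that $\liminf\ell_i^{\varepsilon,\pm}(t_0)\ge\ell_i^+(t_0)$, which is positive by Theorem \ref{t:reg}. So the step is moderate and no sector has an atom at $t_0$. By \eqref{e:lip}, the margins jump by $O(\varepsilon)$. The formula for $\gamma_i$ follows from \eqref{e:slope}.

\step{3}{Convergence of thresholds}
Suppose that $\bP$ is bounded on $[0,T)$. By \eqref{e:out}, $\liminf_\varepsilon\Pp(\tau_i^\varepsilon>t)\ge c$, with $c$ independent of $t<T$. Firms alive at $t$ could continue until $T$. By optimality, \eqref{e:acc} and Lemma \ref{l:bounds}, for small $\varepsilon$,
\[
\int_t^TW_i^*(p_i^\varepsilon)\,du\lesssim\int_t^T(1+|\bP^\varepsilon|)\,du\lesssim\sqrt{T-t}.
\]
With bounded convergence on $[0,t]$, this gives $\int_0^T\sup_x|f_i^\varepsilon-f_i|\,du\to0$. So $v_i^\varepsilon\to v_i$ uniformly. For $x>b_i(t_0)$, we have $v_i=0$ and $f_i^\varepsilon\le-c$ on a fixed neighborhood of $(t_0,x)$. Lemma \ref{l:growth}(ii) gives $v_i^\varepsilon(t_0,x)=0$ for small $\varepsilon$.
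\end{proof}

\begin{corollary}\label{c:ces}
Under Assumptions \ref{a:tech}--\ref{a:dem}, let the technologies be CES, with positive labor and emission shares and elasticities of substitution $s_i=1/(1+\rho_i)<1$. Let $D_i(t,P)=d_iP^{-\epsilon_i}$.
\begin{itemize}
\item[(i)] If all $\epsilon_i\ge1$, every moderate upward step lowers the margin of some sector. If the marginal firm of that sector produces just before the step, its default rate tends to infinity on both sides.
\item[(ii)] Let there be one sector, using only labor and emissions, and let $P_E$ be Lipschitz. Then $b(t)<p(t)$ for all $t$ close to $T$. At any $t_0\in(0,T)$ with $b(t_0)<p(t_0)$, the exponent produced by a sufficiently small upward step has the sign of $\epsilon_1-s_1$.
\end{itemize}
\end{corollary}

Part (ii) rests on the Hicks--Marshall rule of derived demand. The default rate blows up if consumers are more flexible than the technology, and it vanishes at the step if they are less so.

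\begin{proof}
By the CES first-order conditions, emissions per unit of labor are proportional to $(p_i/P_E)^{s_i}$, and output per unit of labor to $(p_i/P_i)^{s_i}$.

(i) Suppose that no margin falls. Let $i$ minimize $x=P_i(t_0+)/P_i(t_0-)$. If $x<1$, then $p_i^+\le xp_i^-$ by homogeneity and monotonicity in the input prices. So no price falls, and the right side of \eqref{e:acc} does not increase. Its left side is $\sum_i\Lambda_i(p_i+C_ip_i^{s_i}P_E^{1-s_i})$ with $C_i>0$. This increases strictly, since no $\Lambda_i$ or $p_i$ falls. We have a contradiction, and Theorem \ref{t:main} gives the rest.

(ii) Suppose that $\Pp(\tau>t)\to0$ as $t\to T$. Then $p(t)\to\infty$ by \eqref{e:viab} and \eqref{e:out}, and $b(t)\to\infty$ because $\ell^+\ge0$. But then a positive mass of firms with low costs survives until $T$, a contradiction. So prices are bounded on $[0,T)$ by Lemma \ref{l:bounds}. As in Lemma \ref{l:price}, $p(T-)>0$ exists.

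Choose $0<x<p(T-)$ with $W^*(p(T-)-x)<k(T)$. Then $f\le-c$ near $(T,x)$, so $v(t,\cdot)\lesssim e^{-c/(T-t)}$ near $x$ by (F1). Lemma \ref{l:growth}(ii) with $d=\sqrt{T-t}$ gives $b(t)\le x<p(t)$ for $t$ near $T$.

By Theorem \ref{t:small}, a small step at $t_0$ is moderate and its marginal firm produces. On both sides of the step, market clearing reads $\Lambda(p)\,(p/P)^{s_1}=CP^{-\epsilon_1}$, with the same increasing function $\Lambda$. The price $P$ must rise. Otherwise $p/P=\tPi(1,P_E/P)$ and $p$ would both fall, while demand would not. Since $\Lambda(p)p^{s_1}=CP^{s_1-\epsilon_1}$, the sign of $p^--p^+$ is that of $\epsilon_1-s_1$.
\end{proof}

\section{Conclusions}\label{s:concl}

In the economies considered here, a Lipschitz carbon price gives continuous default rates on $(0,T)$, whatever the input--output network. This confirms the gradual exit seen in the simulations of \citet{GPST}. Announcing a step in advance does not have the same effect. A small step causes no simultaneous defaults, but the default rate is unbounded in every sector whose marginal loss it raises.

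Two questions remain open. One is the shape of the default rate around steps that are not moderate, including the borderline case of Remark \ref{r:atom}. The other is what remains of the law when the date of the step is uncertain.

\appendix
\section{Proofs of results from Section \ref{s:model}}\label{app:A}

\subsection{Proof of Lemma \ref{l:bounds}}
Since $W_i^*(z)\ge cz_+^2-C$, \eqref{e:viab} gives, for any price path,
\begin{equation}\label{e:coer}
\sum_i\E\int_0^Tf_i(t,X_t^i)\,dt\ge c\int_0^T|\bP|^2dt-C .
\end{equation}

For existence we repeat the minimax argument of \citet{GPST}, whose theorem is stated under different hypotheses. A randomized stopping time is described by its conditional survival process $\chi$, which is adapted, nonincreasing and $[0,1]$-valued. These processes form a convex, weak$^*$ compact subset of $L^\infty(dt\otimes\Pp)$. Let
\[
\mathcal L(\bP,\chi)=\sum_i\Big(\E\int_0^T\chi^i_tf_i(t,X_t^i)\,dt-\int_0^Te^{-rt}\int_1^{P_i(t)}D_i(t,z)\,dz\,dt\Big).
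\]
The function $\sup_\chi\mathcal L$ is convex and lower semicontinuous on the nonnegative paths in $L^2$. It is coercive by \eqref{e:coer}, so it has a minimizer. On the convex set where it is finite, $W_i^*(p_i)$ is integrable and $\mathcal L$ is affine and weak$^*$ continuous in $\chi$. The minimax theorem of \citet{Fan} then gives a saddle point. Its price path minimizes the integrand at a.e.\ date. It is positive because $D_i(t,0+)=\infty$, so the first-order condition is market clearing.

In any equilibrium, \eqref{e:out} gives $P_i\ge c$ and $\Pp(\tau_i>t)>0$ for $t<T$. Hence the right side of \eqref{e:acc} is at most $C|\bP|$. Since $G_t\le\sum_i\Lambda_ip_i$, the total equilibrium payoff is at most $C\int|\bP|$. It is at least the payoff \eqref{e:coer} from never defaulting. This bounds $\int|\bP|^2$, and then \eqref{e:acc} bounds $\int\cE$.

On $[0,T']$, a fixed positive mass of survivors in each sector has $X_t\le C$. For the sector with the largest margin, \eqref{e:viab} gives $\Lambda_ip_i\ge c|\bP|^2-C$. So $|\bP|\le C$ by \eqref{e:acc}. Then $D_i\ge c$, and \eqref{e:out} gives $p_i\ge c$. \qed

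\subsection{Proof of Lemma \ref{l:price}}
Let $Z_t(\bP)=\nabla_\bP G_t(\bP,P_E(t))-\bD(t,\bP)$. This map is strongly monotone on compact sets, and Lipschitz on compact sets where all margins are positive. It is c\`adl\`ag in $t$. Its zero is unique, and for a.e.\ $t$ it lies in the compact set given by Lemma \ref{l:bounds}. By taking limits, the zero exists at every date and is c\`adl\`ag. Moreover $|\bP(t)-\bP(s)|\asymp|Z_t(\bP(s))|$ when $e$ is small.

Put $\phi_i=L_i(p_i(s)-\cdot)$ and $\mathbf z_i=\nabla_\bP\tPi_i(\bP(s),P_E(s))$. Then
\[
Z_t(\bP(s))=\sum_i\big(\E[\phi_i(X^i_t);\tau_i>t]-\E[\phi_i(X^i_s);\tau_i>s]\big)\mathbf z_i+O\big(t-s+|P_E(t)-P_E(s)|\big).
\]
The coefficient of $\mathbf z_i$ is $-J_i+O(\sqrt{t-s})$, where $J_i\ge0$ is the $i$th term of $J(s,t)$. By Euler's identity, $\bP(s)\cdot\mathbf z_i\ge p_i(s)\ge c$. Hence $|\sum_iJ_i\mathbf z_i|\asymp J(s,t)$, which proves \eqref{e:J}. As $J(s,\cdot)$ is nondecreasing, \eqref{e:osc} follows.

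The coefficient also equals $\E[\phi_i(X^i_t)-\phi_i(X^i_s);\tau_i>s]+O(\Pp(s<\tau_i\le t))$. The measure $\phi_i''$ is finite, is carried by $(0,p_i(s)]$, and has a bounded density on $(0,p_i(s)/2]$. The density of $X^i_u$ is bounded on $[p_i(s)/2,p_i(s)]$. By the It\^o--Tanaka formula, the expectation is $O(t-s)$. This proves \eqref{e:lip}. \qed

\subsection{Proof of Lemma \ref{l:thr}}
We drop the index. Since $\sup_x|f(t,x)|$ is integrable in $t$, the function $v$ is bounded, and it is continuous by dominated convergence. It is nonincreasing in $x$ by comparison. By the theory of Snell envelopes \citep[Chapter I]{PS}, $v(\tau,X_\tau)=0$, and $v(t,X_t)=\E[\int_t^\tau f\,du\mid\cF_t]$ on $\{\tau>t\}$.

Suppose that $v(t,x)=0$. Let $\mathcal A=\{\tau>t,\ X_t>x\}$, and let $X'<X$ start from $x$ at time $t$ with the same noise. Then
\[
\E\Big[\int_t^\tau f(u,X'_u)\,du;\mathcal A\Big]\le0=\E\Big[\int_t^\tau f(u,X_u)\,du;\mathcal A\Big].
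\]
But $f(u,X_u')\ge f(u,X_u)$, with strict inequality whenever $f(u,X_u)\ge0$. So $f(u,X_u)<0$ for a.e.\ $u\in(t,\tau)$ on $\mathcal A$, and the equality above forces $\Pp(\mathcal A)=0$. This proves \eqref{e:thr}. Since a positive mass survives, $b$ is locally bounded away from $0$.

For the upper bound, let $T''<T'<T$. There are $c_1,x_0>0$ with $f\le-c_1$ on $[0,T']\times[x_0,\infty)$. The process $\log(1+X)$ has bounded coefficients, so $v(T',x)\to0$ as $x\to\infty$. Enlarge $x_0$ so that $v(T',x_0)\le c_1(T'-T'')/2$. For large $K$, the function
\[
K^{-3/2}\big(K-\log(1+x)\big)_+^2+\tfrac12c_1(t-T'')_+
\]
is a nonnegative supersolution on $[0,T']\times[x_0,\infty)$, and it dominates $v$ at $x=x_0$ and at $t=T'$. Hence $b\le e^K$ on $[0,T'']$.

Lower semicontinuity follows from the continuity of $v$. If $f(t,b(t))>0$, then waiting for a short time is profitable by right-continuity, which is impossible. \qed

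\section{Proofs of technical lemmas from Section \ref{s:reg}}\label{app:B}

\subsection{Proof of Lemma \ref{l:growth}}
(i) We use a three-point form of the Harnack inequality of \citet{Wang}. Shift $(t,\beta(t))$ to the origin, and fix a small interval $I_0$ around $0$. For small $y>0$, let $s=y^2$, $\Theta=(\kappa+Ay)y^2$ and
\[
q(z)=\E\big[(v(s,\cdot)\Ind_{I_0})(z+B_s)\big].
\]
By (F1)--(F3), $q(z)+\Theta\asymp v(0,z)+\Theta$ for $z\in\{0,y,2y\}$. The Gaussian density $\varphi_s$ of variance $s$ satisfies $\varphi_s(z-y)^2=\mathrm e\,\varphi_s(z)\varphi_s(z-2y)$. By the Cauchy--Schwarz inequality, $q(y)^2\le\mathrm e\,q(0)q(2y)$. Since $v(0,0)=0$, the ratio $\varrho(y)=v(0,y)/((\kappa+Ay)y^2)$ satisfies
\[
\varrho(y)\le C\sqrt{1+\varrho(2y)} .
\]
It is bounded for $y$ away from $0$, uniformly in $\kappa\ge0$ and $A\ge1$. By induction over dyadic scales it is bounded for all $y>0$.

(ii) This is the nondegeneracy argument of \citet{Caffarelli}. Let $\varsigma$ be the first time at which the process started at $(t,y)$ leaves $Q$ or reaches $\{v=0\}$. For small $d$, $\E(Y_\varsigma-y)^2\le2\E(\varsigma-t)$. Hence
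\[
0<v(t,y)\le\E\Big[v(\varsigma,Y_\varsigma)-\frac\kappa4\big((Y_\varsigma-y)^2+\varsigma-t\big)\Big].
\]
Some path makes the integrand positive. It has $v(\varsigma,Y_\varsigma)>0$, so it leaves $Q$, and then $(Y_\varsigma-y)^2+\varsigma-t\ge d^2$. \qed

\subsection{Proof of Lemma \ref{l:one}}
Take $\beta(t)=0$ and $K\ge2A+2$. For $u\in[t-h,t]$ and $|y+K\sqrt h|\le\sqrt h$,
\[
v(u,y)\le\E_{u,y}\Big[\int_u^tf_+(s,Y_s)\,ds+v(t,Y_t)\Big].
\]
The integrand vanishes unless $Y$ moves by at least $K\sqrt h/2$. By \eqref{e:f}, Lemma \ref{l:growth}(i) and (F1), $v(u,y)\le C_A(\kappa+\sqrt h)\,h\,e^{-cK^2}$ provided that $K\sqrt h$ is small. For large $K$ this is less than $(\kappa+\sqrt h)h/(4A)$. Lemma \ref{l:growth}(ii) with $d=\sqrt h$ gives $v(t-h,-K\sqrt h)=0$. For the last statement, take $\kappa=\sup|f|$ and $A$ large. \qed

\subsection{Proof of Lemma \ref{l:mass}}
Shift $(t,\beta(t))$ to the origin, and assume that $h_0$ is small. By \eqref{e:thr} at rational dates, on $\{\tau\ge0\}$ the path stays strictly above the curve $-(K+1)\sqrt{|u|}$ for $-h_0\le u<0$. Consider the diffusion started at time $-h_0$ from its unconditional law and killed on this curve. Its density is locally bounded and vanishes on the curve.

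Let $\lambda'=\lambda(K+2)>0$. The function $U_{\lambda'}$ of \eqref{e:U} is positive on and above the curve for $u<0$. By (F3) and the maximum principle, the density is at most $CU_{\lambda'}$ for $y\le d_0$. Hence, for small $d'$,
\[
\Pp(\tau\ge0,\ Y_0\le d')\lesssim(d')^{1+\lambda'} .
\]
In particular $\Pp(\tau=0)=0$. For $h>0$, take $d'=d+\sqrt h\log(1/h)$. By (F1), a firm above $d'$ falls to $d$ within time $h$ with probability $O(h)$. Any $\theta\le\frac34$ with $1<2\theta<1+\lambda'$ gives the result. \qed

\subsection{Proof of Lemma \ref{l:slide}}
Let $h=|t'-t''|$ and $\delta=K\rho(h/\rho^2)^\theta\ge Kh^\theta$, with $K$ large. If $\delta\ge c\rho$, the claim follows from $y_1<\beta<y_2$, so assume $\delta<c\rho$. Take $y\in(\beta(t'),y_2)$. We show that $v(t'',y+\delta)>0$. This gives $\beta(t'')\le\beta(t')+\delta$, and the lemma follows by symmetry.

Run $Y$ from $y$ and $Y'$ from $y+\delta$ with the same noise. Let $\vartheta$ be the first $s$ with $v(t'+s,Y_s)=0$. Let $\varsigma$ be the minimum of $\rho^2$ and the time at which $Y$ hits $y_2$. Up to $\vartheta\wedge\varsigma$ we have $Y'-Y\asymp\delta$ and $Y'\le y_3$.

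The function $e^{-rt}k(t)$ is positive and Lipschitz, so it changes by a factor at most $1+C_0h$ between $t'+s$ and $t''+s$. The argument of $W^*$ is larger for the second firm by at least $c\delta-Ch^\theta\ge cKh/2$. Moreover $W^*(z+z')\ge(1+z'/z)W^*(z)$ for $z,z'>0$, by convexity. For large $K$, therefore,
\[
f(t''+s,Y'_s)\ge(1+C_0h)f(t'+s,Y_s),\qquad s\le\vartheta\wedge\varsigma .
\]
Let the second firm copy the first until $\vartheta\wedge\varsigma$. Put $\mathcal A=\{\vartheta>\varsigma\}$, and let $\mathcal B$ be the event that $Y$ hits $y_2$ by time $\rho^2$. Then
\begin{align*}
v(t'',y+\delta)-(1+C_0h)v(t',y)&\ge\E\big[v(t''+\varsigma,Y'_\varsigma)-(1+C_0h)v(t'+\varsigma,Y_\varsigma);\mathcal A\big]\\
&\ge c\rho\delta\,\Pp(\mathcal A\cap\mathcal B)-C\rho^2(h/\rho^2)^{3/4}\,\Pp(\mathcal A).
\end{align*}
The second line uses \eqref{e:time}, the monotonicity of $v$, and $v_y\gtrsim\rho$ on $[y_2,y_3]$. Both events are increasing in the increments of the Brownian motion. Such events are positively correlated \citep{Barbato}, so $\Pp(\mathcal A\cap\mathcal B)\ge\Pp(\mathcal A)\Pp(\mathcal B)\ge c\,\Pp(\mathcal A)$. Since $\theta\le3/4$, the right side is nonnegative for large $K$. Hence $v(t'',y+\delta)\ge v(t',y)>0$. \qed

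\end{document}
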